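# The Price of Decoupling Consensus from Projection in Decentralized Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized dual averaging runs a linear consensus protocol on gradients and projects only afterwards. This paper asks how much stepsize that separation costs on smooth convex problems, for a symmetric positive semidefinite weight matrix with spectral gap $\gamma$. We first prove that fast decentralized dual averaging (FDDA) converges at an $O(1/t)$ rate for stepsizes up to $\gamma/(12L)$, where earlier guarantees were of order $\gamma^2/L$. The new order is sharp. On every vertex-transitive network and for every stepsize of at least $19\gamma/L$, there is a constrained strongly convex problem on which the agents circle a wrong point forever. We then give a protocol that sends one vector per iteration and converges for stepsizes up to $\sqrt\gamma/(27L)$. Finally, we show that on rings no linear time-invariant tracking protocol of fixed order, with one communication round per iteration, admits stepsizes beyond $O(\sqrt\gamma/L)$, even if it is tuned to the network. Methods that exchange projected iterates are known to have no such restriction.

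**Index Terms**—Decentralized optimization, constrained optimization, dual averaging, dynamic average consensus, stepsize threshold.

## I. INTRODUCTION

In decentralized optimization, agents minimize the sum of their private objectives by exchanging messages with neighbors. For smooth convex objectives, the basic exact methods use a constant stepsize $a$ and have an error of order $1/(at)$ after $t$ iterations. The largest safe stepsize therefore limits their speed. It also determines how much the agents must know about the network.

For primal methods this quantity is well understood. EXTRA [4], its proximal version PG-EXTRA [5], and NIDS [6] allow stepsizes of order $1/L$, however small the spectral gap $\gamma$ is. A constraint does not shrink this range. Unconstrained gradient tracking [7] has also received refined analyses, for example in [8], [9].

Dual methods treat constraints differently. In [3], the agents agree on an accumulated gradient, and each agent maps its estimate to the feasible set. The FDDA method of Liu et al. [1] estimates the accumulated gradient by second-order consensus and thereby attains an $O(1/t)$ rate. Its central design feature is that consensus is decoupled from projection: the protocol is linear and sees only gradients. This design was extended to composite problems over stochastic networks in [2], and dual-space mixing is used for mirror descent in [10]. The stepsizes certified in [1], [2] are of order $\gamma^2/L$. We know of no better guarantee for this method under general constraints, and of no result showing that constraints restrict its stepsize.

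Without a constraint, FDDA is an instance of EXTRA and inherits its stepsize range. This prompts the question studied here: *does decoupling consensus from projection have a price, and can a better consensus protocol avoid it?* For symmetric positive semidefinite weight matrices, we obtain the following answers.

- FDDA converges for $a\le\gamma/(12L)$, and the guarantee extends to independent link failures (Theorem 1). On every vertex-transitive network, it fails on some constrained problem for each $a\ge19\gamma/L$ (Theorem 2). The failure occurs with the Euclidean prox-function and the prescribed initialization, and averaging the iterates does not repair it.
- On a fixed network, a new third-order protocol converges for $a\le\sqrt\gamma/(27L)$. It has no inner loop and sends half as many vectors as FDDA (Theorem 3).
- On rings, every linear time-invariant tracking protocol of order $r$, with one communication round per iteration, needs $a\le\mathrm{poly}(r)\sqrt\gamma/L$ (Theorem 4). For fixed $r\ge3$, decoupling thus costs a factor $\Theta(1/\sqrt\gamma)$ on these networks.

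**Notation:** Norms are Euclidean. Bold letters stack the vectors of the $n$ agents, and $n\times n$ matrices act on them blockwise. We write $\bar u$ for the mean of the blocks of $\mathbf u$, and $\mathbf u^\perp=\mathbf u-\mathbf 1\bar u$. For a possibly random sequence, $\|\mathbf u\|_T^2=\sum_{t=0}^{T-1}\mathbb E\|\mathbf u_t\|^2$. A tilde denotes a running average, as in $\tilde y_t=\frac1t\sum_{k=1}^ty_k$. The imaginary unit is $\mathrm i$, and $u^{\mathsf H}$ is the conjugate transpose of $u$.

## II. PROBLEM STATEMENT AND PRELIMINARIES

### A. Problem Statement

A group of $n\ge2$ agents solves
$$\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^nf_i(x).$$

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^m$ is closed and convex, and a minimizer $x^*$ exists. Each $f_i$ is convex and has an $L$-Lipschitz gradient on $\mathbb R^m$. The prox-function $d$ is continuous and 1-strongly convex on $\mathcal X$, with $\min_{\mathcal X}d=0$.

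**Assumption 2.** The weight matrix $P$ is symmetric, doubly stochastic and positive semidefinite. Its positive off-diagonal entries define a connected graph.

Let $\gamma=1-\lambda_2(P)\in(0,1]$. In contrast to [1], we require smoothness on all of $\mathbb R^m$ and a symmetric $P\succeq0$. Positive semidefiniteness can be arranged by replacing a symmetric weight matrix $P$ with $(I+P)/2$.

We call $P$ *vertex-transitive* if the permutations that preserve it act transitively on the agents. Rings, tori and hypercubes with equal edge weights are examples.

### B. Preliminaries

The prox-mapping
$$\nabla d^*(z)=\arg\max_{x\in\mathcal X}\{\langle z,x\rangle-d(x)\}$$
is nonexpansive. For $d=\frac12\|\cdot\|^2$, it is the projection $\Pi_{\mathcal X}$. We also use the standard inequalities
$$\frac1{2L}\|\nabla f_i(y)-\nabla f_i(x)\|^2\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\frac L2\|y-x\|^2.\tag{1}$$

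## III. DEVELOPMENT OF ALGORITHMS

### A. FDDA and Decoupled Protocols

Agent $i$ keeps a dual variable $z_{i,t}$ with $z_{i,0}=0$, and sets $x_{i,t}=\nabla d^*(z_{i,t})$. Let $\nabla_t$ stack the gradients $\nabla f_i(x_{i,t})$. Summing the second consensus stage of [1] over time puts FDDA in the form
$$\mathbf z_{t+1}=P\mathbf z_t-a\mathbf s_t,\qquad \mathbf s_{t+1}=P\mathbf s_t+\nabla_{t+1}-\nabla_t,\qquad \mathbf s_0=\nabla_0.\tag{2}$$
The following definition isolates its design principle.

**Definition 1.** A *decoupled protocol* is a rule
$$\mathbf z_t=-a\sum_{k=1}^tw_k(P)\nabla_{t-k},$$
where $w_k$ is a real polynomial of degree at most $k$ with $w_k(1)=1$. Its transfer functions are
$$G_\lambda(\zeta)=\sum_{k\ge1}w_k(\lambda)\zeta^{-k}.$$
It has *order* $r\ge1$ on $P$ if, for every eigenvalue $\lambda\ne1$ of $P$, the function $G_\lambda$ is rational of degree at most $r$, has all its poles in the open unit disk, and satisfies $G_\lambda(1)=0$.

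The degree bound on $w_k$ expresses one communication round per iteration. The condition $w_k(1)=1$ gives $G_1(\zeta)=1/(\zeta-1)$ and the conservation law
$$\bar z_{t+1}=\bar z_t-ag_t,\qquad g_t=\frac1n\sum_i\nabla f_i(x_{i,t}).\tag{3}$$
The conditions on the poles and on $G_\lambda(1)$ say that constant gradients are tracked without steady-state error. The polynomials may depend arbitrarily on $P$, $a$ and $L$.

FDDA has order two, with
$$G_\lambda(\zeta)=\frac{\zeta-1}{(\zeta-\lambda)^2}.$$
This transfer function appears for unconstrained gradient tracking in [9]. The factorization of algorithms into an optimizer and a consensus estimator is studied in [11].

**Definition 2.** A stepsize $a>0$ is *admissible* for a protocol on $P$ if $f(x_{i,t})\to f(x^*)$ for all $i$ whenever Assumption 1 holds.

### B. Momentum Decentralized Dual Averaging

The new method, abbreviated MDDA, feeds the dual disagreement into two accumulators. The first is an exact integrator, as in EXTRA, and removes the bias. The second forgets geometrically, as in momentum gossip [14], and provides damping.

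**Algorithm 1** Momentum decentralized dual averaging (MDDA)

1. Set $\rho=1-\sqrt\gamma$ and $z_{i,0}=u_{i,-1}=v_{i,-1}=0$.
2. For $t=0,1,\dots$, each agent sends $z_{i,t}$ to its neighbors and computes
$$\begin{aligned}
x_{i,t}&=\nabla d^*(z_{i,t}),\\
u_{i,t}&=u_{i,t-1}+\textstyle\sum_jP_{ij}(z_{i,t}-z_{j,t}),\\
v_{i,t}&=\rho v_{i,t-1}+\textstyle\sum_jP_{ij}(z_{i,t}-z_{j,t}),\\
z_{i,t+1}&=z_{i,t}-a\nabla f_i(x_{i,t})-\tfrac12(u_{i,t}+v_{i,t}).
\end{aligned}$$

This is a decoupled protocol. With $\ell=1-\lambda$, its transfer function satisfies
$$\frac1{G_\lambda(\zeta)}=\zeta-1+\frac\ell2\Big(\frac\zeta{\zeta-1}+\frac\zeta{\zeta-\rho}\Big).\tag{4}$$

### C. Comparison with Existing Algorithms

For $\mathcal X=\mathbb R^m$ and $d=\frac12\|\cdot\|^2$, recursion (2) becomes
$$\mathbf x_{t+2}=2P\mathbf x_{t+1}-P^2\mathbf x_t-a(\nabla_{t+1}-\nabla_t).$$
As noted in [7], this is EXTRA with $W=2P-I$ and $\tilde W=P^2$. EXTRA and PG-EXTRA converge for $a<2\lambda_{\min}(\tilde W)/L$ when $W,\tilde W$ are symmetric, $\tilde W\mathbf 1=\mathbf 1$, $\ker(\tilde W-W)=\operatorname{span}\{\mathbf 1\}$, $\tilde W\succ0$ and $(I+W)/2\succeq\tilde W\succeq W$ [4], [5].

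Consequently, for $P\succeq I/2$, FDDA and PG-EXTRA are two constrained extensions of one unconstrained iteration, which converges for all $a<1/(2L)$. PG-EXTRA keeps this range, and we show that FDDA does not. The underlying reason is that $\nabla f_i\circ\Pi_{\mathcal X}$ need not be monotone.

Inner loops of Chebyshev gossip [12] are another way to obtain a square-root dependence on $\gamma$. Combined with primal momentum, they give $O(1/t^2)$ rates for unconstrained problems [13]. Such schemes lie outside Definition 1, and our optimality claims do not concern them.

## IV. CONVERGENCE ANALYSIS

### A. Preliminaries and Supporting Lemmas

Following [1], let $y_t=\nabla d^*(\bar z_t)$. Let $\nabla_*$ stack the vectors $\nabla f_i(x^*)$, and put $\mathbf e_t=\nabla_t-\nabla_*$ and $B=\|\nabla_*^\perp\|$. We bound the total error
$$\mathcal R=\sum_{t\ge1}\mathbb E\big[f(y_t)-f(x^*)+L\|\mathbf x_t-\mathbf 1y_t\|^2\big].$$
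By convexity,
$$\mathbb E\big[f(\tilde y_t)-f(x^*)+L\|\tilde{\mathbf x}_t-\mathbf 1\tilde y_t\|^2\big]\le\mathcal R/t.$$
On a fixed network, $\mathcal R<\infty$ also gives $f(x_{i,t})\to f(x^*)$. Indeed, $x_{i,t}-y_t\to0$, and $\nabla f(y_t)$ is bounded because $\|\nabla f(y_t)-\nabla f(x^*)\|^2\le2nL(f(y_t)-f(x^*))$.

The first lemma is a small-gain argument in the spirit of [7]. As in [8], [13], the tracking error is controlled through the left inequality in (1).

**Lemma 1.** *Let Assumption 1 and (3) hold. Suppose that, for all $T$,*
$$\|\mathbf z^\perp\|_T\le a\Gamma\|\mathbf e\|_T+a\Theta B.\tag{5}$$
*If $aL\le\min\{\frac12,\frac1{3\Gamma}\}$, then $\mathcal R\le nd(x^*)/a+4La^2\Theta^2B^2$.*

*Proof.* See Appendix A. ∎

The second lemma builds a counterexample from a single value of the transfer function. Rotating orbits and projections onto their convex hulls were used for the heavy-ball method in [15]. Here the orbit has a consensus component and a disagreement component, and the constraint couples the two.

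**Lemma 2.** *Let $P$ be vertex-transitive and satisfy Assumption 2, and let $\lambda\ne1$ be an eigenvalue of multiplicity $k$. Consider a protocol of order $r$ on $P$. Let $\zeta=e^{\mathrm i\omega}$ with $0<\omega<\pi$ and $G_\lambda(\zeta)\ne0$, and put $\sigma=\zeta-1$ and $K=1/G_\lambda(\zeta)$. Suppose that $p,q\in\mathbb C$ and $\alpha>0$ satisfy*
$$\operatorname{Im}p=-\operatorname{Im}q,\quad\operatorname{Re}p\ge\alpha,\quad\operatorname{Re}q\ge1,\quad(\operatorname{Im}q)^2\le(\operatorname{Re}p-\alpha)(\operatorname{Re}q-1),\tag{6}$$
$$S:=-\sigma p-Kq\in\mathbb R,\qquad|\sigma p|^2/\alpha+|Kq|^2<aLS.\tag{7}$$
*Then there is a problem satisfying Assumption 1, with compact $\mathcal X\subset\mathbb R^{2k+3}$, strongly convex $f_i$ and $d=\frac12\|\cdot\|^2$, on which the objective error has a positive lower limit along each of the sequences $x_{i,t}$, $\tilde x_{i,t}$, $y_t$ and $\tilde y_t$.*

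*Proof.* See Appendix B. ∎

The third lemma is a quantitative form of Bode's principle that rising gain requires phase lead.

**Lemma 3.** *Let $M=2400r^2$. Let $U$ be a real rational function of degree at most $r$, with $U(0)=1$ and no poles in $\operatorname{Re}s\ge0$, that takes no value in $(-\infty,0]$ for $\operatorname{Re}s>0$. If $U(s_0)\ge eM^8$ for some $s_0>0$, then there is $\nu\in(0,Ms_0]$ such that*
$$U(\mathrm i\nu)=|U(\mathrm i\nu)|e^{\mathrm i\vartheta},\qquad M^4\le|U(\mathrm i\nu)|\le eM^{12},\qquad12/M\le\vartheta\le\pi.$$

*Proof.* See Appendix C. ∎

### B. The Stepsize Threshold of FDDA

For the convergence result we allow link failures. Each edge $e=\{i,j\}$ is active with probability $\theta_e\in(0,1]$, independently over edges and time. Let $\chi_{e,t}$ indicate activity, let $P_e=P_{ij}$, and let $b_e$ be the signed incidence vector of $e$. In (2), we replace $P$ by
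$$P_t=I-\Lambda_t,\qquad\Lambda_t=\sum_e\chi_{e,t}P_eb_eb_e^{\mathsf T}.$$
For random matrices, recursion (2) is no longer equivalent to the unsummed form in [1], and the theorem concerns (2). Put $\bar\gamma=1-\lambda_2(\mathbb EP_t)$, which equals $\gamma$ if no link fails.

**Theorem 1.** *Under Assumptions 1 and 2, FDDA with $a\le\bar\gamma/(12L)$ satisfies*
$$\mathcal R\le\frac{nd(x^*)}a+\frac{B^2}{9L\bar\gamma}.$$

*Proof.* Let $\Lambda=\mathbb E\Lambda_t$. We work in the metric of the pseudoinverse $\Lambda^\dagger$, as is done for edge sampling in [16]. From $\theta_eP_eb_eb_e^{\mathsf T}\preceq\Lambda$ we get $\theta_eP_e\,b_e^{\mathsf T}\Lambda^\dagger b_e\le1$. Independence of the edges then gives
$$\begin{aligned}
\mathbb E[\Lambda_t\Lambda^\dagger\Lambda_t]&=\Lambda+\sum_e\theta_e(1-\theta_e)P_e^2(b_e^{\mathsf T}\Lambda^\dagger b_e)\,b_eb_e^{\mathsf T}\\
&\preceq\Lambda+\sum_e(1-\theta_e)P_eb_eb_e^{\mathsf T}=I-P\preceq I.
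\end{aligned}$$

Put $\mathbf v_t=\mathbf e_t^\perp-\mathbf s_t^\perp$ and $V_t=\langle\mathbf v_t,\Lambda^\dagger\mathbf v_t\rangle$. By (2), $\mathbf v_{t+1}=\mathbf v_t+\Lambda_t\mathbf s_t^\perp$ and $\mathbf v_0=-\nabla_*^\perp$. Since $\Lambda_t$ is independent of $\mathbf v_t$ and $\mathbf s_t$,
$$\mathbb E[V_{t+1}-V_t]\le\mathbb E\big[2\langle\mathbf v_t,\mathbf s_t^\perp\rangle+\|\mathbf s_t^\perp\|^2\big]=\mathbb E\big[2\langle\mathbf e_t,\mathbf s_t^\perp\rangle-\|\mathbf s_t^\perp\|^2\big].$$
Summation gives $\|\mathbf s^\perp\|_T^2\le2\|\mathbf e\|_T\|\mathbf s^\perp\|_T+B^2/\bar\gamma$, and hence
$$\|\mathbf s^\perp\|_T\le2\|\mathbf e\|_T+B/\sqrt{\bar\gamma}.$$

Next, $0\preceq P_t\preceq I$ implies $\mathbb EP_t^2\preceq I-\Lambda$. Therefore
$$(\mathbb E\|\mathbf z_{t+1}^\perp\|^2)^{1/2}\le(1-\bar\gamma/2)(\mathbb E\|\mathbf z_t^\perp\|^2)^{1/2}+a(\mathbb E\|\mathbf s_t^\perp\|^2)^{1/2}.$$
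Young's convolution inequality yields $\|\mathbf z^\perp\|_T\le(2a/\bar\gamma)\|\mathbf s^\perp\|_T$. So (5) holds with $\Gamma=4/\bar\gamma$ and $\Theta=2\bar\gamma^{-3/2}$, and Lemma 1 gives the claim. ∎

**Theorem 2.** *Let $P$ be fixed, vertex-transitive and satisfy Assumption 2. For FDDA with any $a\ge19\gamma/L$, the conclusion of Lemma 2 holds, with $k$ the multiplicity of $\lambda_2(P)$. In particular, $a$ is not admissible.*

*Proof.* Take $\lambda=1-\gamma$ and $\tan(\omega/2)=\gamma/8$. Then
$$\frac1\sigma=-\frac12-\frac{4\mathrm i}\gamma,\qquad\sin\omega=\frac\gamma{4+\gamma^2/16},\qquad K=\frac{(\sigma+\gamma)^2}\sigma=\sigma+\gamma\Big(2-\frac\gamma2-4\mathrm i\Big).$$
Choose
$$q=1.2-2\mathrm i,\qquad\alpha=10,\qquad p=A-q,\qquad A=(8.8-\gamma)(4+\gamma^2/16).$$
For $0<\gamma\le1$ we have $31.2\le A\le35.2$. Thus $30\le\operatorname{Re}p\le34$, and (6) holds. Moreover,
$$S=-\sigma A+\gamma(5.6+0.6\gamma)+\mathrm i\gamma(8.8-\gamma).$$
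The imaginary part vanishes by the choice of $A$. Since $\operatorname{Re}\sigma<0$, we get $S\ge5.6\gamma$.

The bounds $|\sigma|\le\gamma/4$ and $1/|\sigma|\le4/\gamma+\gamma/32$ give
$$|K|=\gamma^2/|\sigma|+(1-\gamma)|\sigma|\le4.25\gamma.$$
Using $|p|^2\le1160$ and $|q|^2=5.44$, we obtain
$$|\sigma p|^2/\alpha+|Kq|^2\le(7.25+98.26)\gamma^2<19\cdot5.6\,\gamma^2\le aLS.$$
This is (7). ∎

### C. Convergence Analysis for MDDA

**Theorem 3.** *Under Assumptions 1 and 2 with a fixed $P$, MDDA is a decoupled protocol of order three. For $a\le\sqrt\gamma/(27L)$, it satisfies*
$$\mathcal R\le\frac{nd(x^*)}a+\frac{B^2}{L\sqrt\gamma}.$$

*Proof.* By (4), $G_\lambda(\zeta)=(\zeta-1)(\zeta-\rho)/Q(\zeta)$, where
$$Q(\zeta)=(\zeta-1)^2(\zeta-\rho)+\tfrac\ell2\zeta(2\zeta-1-\rho).$$
For $0<\omega\le\pi$, put $s=\sin(\omega/2)$, $c=\cos(\omega/2)$ and
$$D=(1-\rho)^2c^2+(1+\rho)^2s^2=(1-\rho)^2+4\rho s^2.$$
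The number $F=e^{-\mathrm i\omega/2}/G_\lambda(e^{\mathrm i\omega})$, computed from (4), satisfies
$$\operatorname{Re}F=\frac{\ell(1-\rho)c}{2D},\qquad\operatorname{Im}F=2s-\frac\ell{4s}-\frac{\ell(1+\rho)s}{2D}\in\Big[2s-\frac{3\ell}{4s},\ 2s-\frac\ell{4s}\Big].$$

*1) Stability:* For all $(\ell,\rho)\in(0,1]\times[0,1)$, we have $\operatorname{Re}F>0$ when $\omega<\pi$ and $\operatorname{Im}F>0$ when $\omega=\pi$. Also $Q(1)>0$. So the real monic cubic $Q$ never vanishes on the unit circle. At $(\ell,\rho)=(1,0)$ its roots are $0$ and $(1\pm\mathrm i)/2$. By continuity, its roots always lie in the open unit disk.

*2) Gain:* Let $\rho=1-\sqrt\gamma$ and $\ell\in[\gamma,1]$. If $s^2\ge\ell/2$, then $\operatorname{Im}F\ge s/2\ge\sqrt{\gamma/8}$. Otherwise $c\ge1/\sqrt2$ and $D\le3\ell$, so $\operatorname{Re}F\ge\sqrt{\gamma/72}$. Hence $|G_\lambda|\le9/\sqrt\gamma$ on the unit circle.

*3) Step response:* Its transform has modulus $1/(2s|F|)$. If $s\le\sqrt\gamma/4$, then $2s|F|\ge\ell/2-4s^2\ge\gamma/4$. Together with the gain bound, this gives
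$$\frac1{2s|F|}\le\min\Big\{\frac{18}\gamma,\frac9{2s\sqrt\gamma}\Big\}.$$
By Parseval's identity and $s\ge\omega/\pi$, the squared $\ell_2$ norm of the step response is at most
$$\int_0^\infty\min\Big\{\frac{324}{\gamma^2},\frac{81}{4\gamma x^2}\Big\}\,dx=162\gamma^{-3/2}.$$

Now split the input as $\nabla_t=\mathbf e_t+\nabla_*$ and diagonalize $P$. By causality, (5) holds with $\Gamma=9/\sqrt\gamma$ and $\Theta^2=162\gamma^{-3/2}$. Lemma 1 gives the claim, because $4\cdot162<27^2$. ∎

### D. A Limit for All Decoupled Protocols

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $P$ be vertex-transitive and satisfy Assumption 2. Suppose that two sets of at least $n/4$ agents each are at graph distance $\Delta\ge1$. If $a$ is admissible for a decoupled protocol of order $r$ on $P$, then*
$$a\le\frac{Cr^{48}}{L\Delta}.$$

The first step of the proof is the classical gain-margin argument [17]. The use of two distant groups of agents comes from [12]. We have not optimized $C$ or the exponent of $r$.

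*Proof.* Put $\kappa=aL$ and $M=2400r^2$. Assume that $a$ is admissible and $\kappa\Delta\ge4e^{11}M^{24}$. We will verify the hypotheses of Lemma 2, which is a contradiction.

*1) Omitted values:* Let $\phi$ be a real eigenvector of $P$ with eigenvalue $\lambda$. Take $\mathcal X=\mathbb R$, $d(x)=x^2/2$ and $f_i(x)=hx^2/2+\phi_ix$ with $0<h\le L$. Then $\mathbf x_t=\xi_t\phi$, and admissibility makes $\xi_t$ bounded. For $|\zeta|>1$,
$$(1+ahG_\lambda(\zeta))\sum_{t\ge0}\xi_t\zeta^{-t}=-aG_\lambda(\zeta)\frac\zeta{\zeta-1}.$$
Hence $1+ahG_\lambda$ has no zero there. As $h$ is arbitrary, $\kappa G_\lambda$ omits $(-\infty,-1]$. For $\lambda=1$ this gives $\kappa\le2$. For every $\lambda$, the function
$$U_\lambda=1+\kappa G_\lambda/2$$
omits $(-\infty,1/2]$ on $|\zeta|>1$, so its principal logarithm is analytic there.

*2) Locality forces a large gain:* Let $u_1,u_2$ be the unit-norm indicator vectors of the two sets, and let $E_\lambda$ be the spectral projectors of $P$. The numbers $m_\lambda=u_1^{\mathsf T}E_\lambda u_2$ satisfy $\sum_\lambda|m_\lambda|\le1$ and $m_1\ge1/4$. Define
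$$\Psi(\tau)=\sum_\lambda m_\lambda\log U_\lambda(1/\tau),\qquad|\tau|<1.$$
The coefficient of $\tau^k$ in $\log U_\lambda(1/\tau)$ is a polynomial in $\lambda$ of degree at most $k$. Since $u_1^{\mathsf T}P^ju_2=0$ for $j<\Delta$, the function $\Psi$ vanishes to order at least $\Delta$ at the origin.

Also $|\operatorname{Im}\Psi|<\pi$, so $\tanh(\Psi/4)$ maps the unit disk into itself. The Schwarz lemma gives $|\tanh(\Psi(\tau)/4)|\le|\tau|^\Delta$. With $\zeta_0=e^{1/\Delta}$, it follows that $|\Psi(1/\zeta_0)|\le4\operatorname{artanh}(1/e)<2$. As $U_1(\zeta_0)\ge\kappa\Delta/4$,
$$\tfrac14\log(\kappa\Delta/4)\le2+\tfrac34\max_{\lambda\ne1}|\log U_\lambda(\zeta_0)|.$$
The maximum is thus at least $\log(eM^8)$. Each $U_\lambda(\zeta_0)$ is real and exceeds $1/2$, so $U_\lambda(\zeta_0)\ge eM^8$ for some $\lambda\ne1$. Fix this eigenvalue.

*3) Phase lead:* Regard $U_\lambda$ as a function of $s=(\zeta-1)/(\zeta+1)$. Lemma 3 applies with $s_0=\tanh(1/(2\Delta))\le1/\Delta$ and provides a number $\nu\le M/\Delta$. Put $\omega=2\arctan\nu$ and $\zeta=e^{\mathrm i\omega}$. Since $\kappa G_\lambda=2(U_\lambda-1)$ and $\arcsin(M^{-4})\le6/M$,
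$$G_\lambda(\zeta)=|G_\lambda(\zeta)|e^{\mathrm i\beta},\qquad M^4\le\kappa|G_\lambda(\zeta)|\le12M^{12},\qquad\frac6M\le\beta\le\pi+\frac6M.$$
For $K=1/G_\lambda(\zeta)$, we obtain $|K|\le\kappa M^{-4}$ and $\nu/|K|\le12M^{13}/(\kappa\Delta)\le M^{-3}$. In particular,
$$\nu\le1,\qquad\sin\omega\le2\nu\le2|K|M^{-3}.\tag{8}$$

*4) The orbit:* Choose $q$ with argument $2\beta/3-\pi/2$ and $\operatorname{Re}q=2$. Then $|q|=2/\sin(2\beta/3)\in[2,M]$. With $N=|Kq|$,
$$-Kq=N\big(\sin(\beta/3)+\mathrm i\cos(\beta/3)\big),\qquad\sin(\beta/3)\ge\frac3{2M},\qquad\cos(\beta/3)\ge\frac13.$$
Set
$$A=\frac{N\cos(\beta/3)}{\sin\omega}-\nu\operatorname{Im}q,\qquad p=A-\mathrm i\operatorname{Im}q,\qquad\alpha=A/2.$$
By (8), $A\ge M^3/3-M\ge2M^2$, which proves (6). Since $\sigma=(\mathrm i-\nu)\sin\omega$, the number $S$ is real, and
$$S=N\sin(\beta/3)+(\nu A-\operatorname{Im}q)\sin\omega\ge\frac{3N}{2M}-\frac{2N}{M^3}\ge\frac NM.$$
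Furthermore, $|\sigma|^2\le2\sin^2\omega$, $|p|^2\le2A^2$ and $A\sin\omega\le2N$. Hence $|\sigma p|^2/\alpha\le16N\sin\omega\le N^2$, and
$$\frac{|\sigma p|^2/\alpha+|Kq|^2}S\le2NM\le2M^2|K|\le\frac{2\kappa}{M^2}<\kappa.$$
So (7) holds, and Lemma 2 contradicts admissibility. ∎

**Remark 1.** These limits on the stepsize are also limits on the rate. Given a horizon $t$, take $\mathcal X=[0,1]$, $d(x)=x^2/2$ and $f_i(x)=-x/(2at)$, so that $B=0$. Every decoupled protocol produces $x_{i,k}=y_k=k/(2t)$ for $k\le t$. Each of these points, and any average of them, has error at least $nd(x^*)/(2at)$. The first term in Theorems 1 and 3 is therefore tight within a factor of two.

## V. EXAMPLE

Consider a ring with edge weights $1/8$ and $n$ divisible by four. Then $P\succeq I/2$ and $\gamma=\frac12\sin^2(\pi/n)\ge2/n^2$. Two opposite quarters of the ring are at distance $\Delta>n/4$, so $1/\Delta\le3\sqrt\gamma$. The preceding results give the following ranges for $aL$.

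| Method | Converges for | Fails on some problem for |
|---|---|---|
| Unconstrained Euclidean FDDA, by [4], [7] | $aL<1/2$ | |
| PG-EXTRA of Section III-C, by [5] | $aL<1/2$ | |
| FDDA with constraints | $aL\le\gamma/12$ | $aL\ge19\gamma$ |
| Best decoupled protocol of order $r\ge3$ | $aL\le\sqrt\gamma/27$ | $aL>3Cr^{48}\sqrt\gamma$ |

For instance, with $n=100$ agents, FDDA fails on a constrained problem in $\mathbb R^7$ at $a=0.01/L$. Without a constraint, it converges for all $a<0.5/L$. The last row also shows that a decoupled protocol can keep a stepsize of order $1/L$ on growing rings only if its order grows at least as a positive power of $n$.

## VI. CONCLUSION

Decoupling consensus from projection restricts the stepsize, even on fixed undirected networks. Under Assumptions 1 and 2, the threshold of FDDA is $\Theta(\gamma/L)$ on every vertex-transitive network. MDDA raises the safe stepsize to order $\sqrt\gamma/L$, and on rings this order is the best possible among decoupled protocols of fixed order. The correct dependence on the protocol order remains open. So do the thresholds for irregular networks and for special constraint sets such as the $\ell_1$ ball.

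## APPENDIX A: PROOF OF LEMMA 1

We first recall the dual averaging inequality used in [1]. The function $m_t(x)=d(x)-\langle\bar z_t,x\rangle$ is 1-strongly convex and is minimized over $\mathcal X$ at $y_t$. By (3),
$$m_{t+1}(y_{t+1})\ge m_t(y_t)+\tfrac12\|y_{t+1}-y_t\|^2+a\langle g_t,y_{t+1}\rangle.$$
Summing, and using $m_0(y_0)=0$ and $m_T(y_T)\le m_T(x^*)$, gives
$$a\sum_{t<T}\langle g_t,y_{t+1}-x^*\rangle\le d(x^*)-\tfrac12\sum_{t<T}\|y_{t+1}-y_t\|^2.\tag{9}$$

Apply (1) at $x=x_{i,t}$, using the right inequality for $y=y_{t+1}$ and the left one for $y=x^*$. Subtract and sum over $i$. Since $\|\mathbf x_t-\mathbf 1y_t\|\le\|\mathbf z_t^\perp\|$, we get
$$f(y_{t+1})-f(x^*)\le n\langle g_t,y_{t+1}-x^*\rangle+nL\|y_{t+1}-y_t\|^2+L\|\mathbf z_t^\perp\|^2-\frac{\|\mathbf e_t\|^2}{2L}.$$
With (9) and $aL\le1/2$, this yields
$$\sum_{t=1}^T\mathbb E[f(y_t)-f(x^*)]+L\|\mathbf z^\perp\|_T^2\le\frac{nd(x^*)}a+2L\|\mathbf z^\perp\|_T^2-\frac{\|\mathbf e\|_T^2}{2L}.$$
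By (5) and $aL\Gamma\le1/3$,
$$2L\|\mathbf z^\perp\|_T^2\le\frac4{9L}\|\mathbf e\|_T^2+4La^2\Theta^2B^2.$$
Substitute this bound and let $T\to\infty$. ∎

## APPENDIX B: PROOF OF LEMMA 2

By transitivity, the spectral projector of $\lambda$ has constant diagonal. The rows of an orthonormal basis matrix of the eigenspace therefore have equal norms. Rescaling them gives unit vectors $\phi_i\in\mathbb R^k$ with $\sum_jP_{ij}\phi_j=\lambda\phi_i$ and $\sum_i\phi_i=0$. In $\mathbb C^{1+k}\cong\mathbb R^{2k+2}$, define
$$\hat x_i=(\sqrt\alpha,\ \phi_i),\qquad\hat z_i=(p/\sqrt\alpha,\ q\phi_i),\qquad\hat g_i=-\tfrac1a(\sigma p/\sqrt\alpha,\ Kq\phi_i).$$

*1) The constraint:* Let $\mathcal Y$ be the convex hull of all points $e^{\mathrm i\theta}\hat x_j$. It is compact, contains the origin, and is invariant under multiplication by $e^{\mathrm i\theta}$. We have
$$\hat x_j^{\mathsf H}(\hat z_i-\hat x_i)=(p-\alpha)+(q-1)\phi_j^{\mathsf T}\phi_i.$$
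For $j=i$, this is real and nonnegative. The last inequality in (6) is equivalent to
$$|(p-\alpha)-(q-1)|\le(p-\alpha)+(q-1).$$
Since $\phi_j^{\mathsf T}\phi_i\in[-1,1]$, convexity of the modulus gives $|\hat x_j^{\mathsf H}(\hat z_i-\hat x_i)|\le\hat x_i^{\mathsf H}(\hat z_i-\hat x_i)$ for all $j$. This is the optimality condition for $\Pi_{\mathcal Y}(\hat z_i)=\hat x_i$. By invariance,
$$\Pi_{\mathcal Y}(\zeta^t\hat z_i)=\zeta^t\hat x_i.\tag{10}$$

*2) The quadratic part:* By (7), $\hat x_i^{\mathsf H}\hat g_i=S/a>0$ and $\|\hat g_i\|^2<L\,\hat x_i^{\mathsf H}\hat g_i$. Put $v_i=\hat g_i-\mu\hat x_i$ and
$$H_i=\mu I+\frac{v_iv_i^{\mathsf H}}{\hat x_i^{\mathsf H}v_i}.$$
Fix $\mu\in(0,1/a)$ so small that the Hermitian matrices $H_i$ satisfy $\mu I\preceq H_i\prec LI$. Then $H_i\hat x_i=\hat g_i$. So the real gradient of $\frac12u^{\mathsf H}H_iu$ at $\zeta^t\hat x_i$ is $\zeta^t\hat g_i$.

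*3) Reaching the orbit:* Feed the protocol inputs of the form $g_{i,t}=(g'_t,g''_t\phi_i)$, with complex scalars $g'_t,g''_t$. Its outputs are $(z'_t,z''_t\phi_i)$, where $z'$ and $z''$ are the responses from rest of the scalar systems $-aG_1$ and $-aG_\lambda$.

Each system has a minimal, hence controllable, realization $(\mathsf A,\mathsf b,\mathsf c)$ of dimension at most $r$, and $\zeta$ is not a pole. Under an input $\hat g\zeta^t$, the sequence $\zeta^t(\zeta I-\mathsf A)^{-1}\mathsf b\hat g$ is a state trajectory. Choose the inputs at times $0,\dots,r-1$ to steer the zero state onto this trajectory at time $r$, and use $g_{i,t}=\zeta^t\hat g_i$ for $t\ge r$. Since $G_1(\zeta)=1/\sigma$ and $G_\lambda(\zeta)=1/K$, the output equals $\zeta^t\hat z_i$ for all $t\ge r$.

Let $u_{i,t}$ be the projection onto $\mathcal Y$ of agent $i$'s output, and put $\delta_{i,t}=g_{i,t}-H_iu_{i,t}$. By (10), $\delta_{i,t}=0$ for $t\ge r$.

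*4) Realizing the initial inputs:* Add one real coordinate $\xi$, which serves as a clock. For $R>0$, put
$$\xi_t=R\big(1-(1-a\mu)^{\min\{t,r\}}\big),\qquad\mathcal X=[0,\xi_r]\times\mathcal Y,\qquad x_{i,t}=(\xi_t,u_{i,t}),\qquad x^\circ=(\xi_r,0).$$
Let $\varrho=\frac12\min_{t<r}(\xi_{t+1}-\xi_t)$, which is proportional to $R$. Let $\eta$ be a smooth function that is supported in the unit ball and equals one near the origin. For $x=(\xi,u)$ and $\varepsilon>0$, define
$$\begin{aligned}
f_i(x)={}&\tfrac\mu2(\xi-R)^2+\tfrac12u^{\mathsf H}H_iu+\sum_{t<r}\langle(0,\delta_{i,t}),x-x_{i,t}\rangle\,\eta\Big(\frac{x-x_{i,t}}\varrho\Big)\\
&+\varepsilon\langle(0,\hat x_1),x-x^\circ\rangle\,\eta(x-x^\circ).
\end{aligned}$$
The vectors $\delta_{i,t}$ do not depend on $R$. Hence the terms containing $\eta$ have Hessians of norm $O(1/R+\varepsilon)$. Fix $R$ so large that $\varrho>1$ and $\frac\mu2I\preceq\nabla^2f_i\preceq LI$ for all sufficiently small $\varepsilon\ge0$.

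At $x_{i,t}$ with $t<r$, only the $t$-th cutoff is nonzero. At $x_{i,t}$ with $t\ge r$, all cutoffs vanish in a neighborhood, because $\|\hat x_i\|>1$. Thus
$$\nabla f_i(x_{i,t})=(\mu(\xi_t-R),\ g_{i,t})\qquad\text{for all }t.$$
Under these gradients, the first dual coordinate is common to all agents. It equals $\xi_t$ up to time $r$ and exceeds $\xi_r$ afterwards. By induction, the protocol started from $\mathbf z_0=0$ generates exactly the points $x_{i,t}$.

*5) Suboptimality:* For $\varepsilon=0$, the minimizer is $x^\circ$. For $\varepsilon>0$, the direction $(0,-\hat x_1)$ is a feasible descent direction at $x^\circ$, so $x^*\ne x^\circ$. Strong convexity gives $x^*\to x^\circ$ as $\varepsilon\to0$.

For $t\ge r$, we have $x_{i,t}=(\xi_r,\zeta^t\hat x_i)$ and $y_t=(\xi_r,\zeta^t\hat y)$, where $\hat y=\Pi_{\mathcal Y}(p/\sqrt\alpha,0)$. Here $\hat y\ne0$, since $\hat x_1^{\mathsf H}(p/\sqrt\alpha,0)=p\ne0$ and $\mathcal Y$ is invariant. For small $\varepsilon$, both sequences therefore stay away from $x^*$. Their running averages tend to $x^\circ\ne x^*$. Strong convexity turns these distances into positive objective errors. ∎

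## APPENDIX C: PROOF OF LEMMA 3

Put $\delta=12/M=1/(200r^2)$. For $s>0$, let $\psi(s)=sU'(s)/U(s)$.

*1) A point where the gain rises:* Since $U(0)=1$, there is an interval $[s_1,s_2]\subset(0,s_0]$ on which $M^8\le U\le eM^8$, with $U(s_1)=M^8$ and $U(s_2)=eM^8$. Thus $\int_{s_1}^{s_2}\psi(s)\,ds/s=1$.

Factoring $U$ gives $\psi(s)=\sum_j\pm s/(s+b_j)$, with at most $2r$ terms, $b_j\ne0$ and $\operatorname{Re}b_j\ge0$. Since $|s+b_j|\ge\max\{s,|b_j|\}$, the $j$-th fraction is within
$$\epsilon_j(s)=\min\{s/|b_j|,\ |b_j|/s\}$$
of either zero or one. Hence the distance from $\psi(s)$ to the integers is at most $\sum_j\epsilon_j(s)$.

Suppose that $\psi<2\delta$ throughout the interval. Wherever $\psi$ is positive, it then equals its distance to the integers. It follows that $\psi\le\sqrt{2\delta}\sum_j\sqrt{\epsilon_j}$ on the interval. As $\int_0^\infty\sqrt{\epsilon_j(s)}\,ds/s=4$, we obtain $1\le8r\sqrt{2\delta}=0.8$, which is false. So there is $s\in(0,s_0]$ with
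$$\psi(s)\ge2\delta,\qquad M^8\le U(s)\le eM^8.$$

*2) Passing to the imaginary axis:* The principal argument of $U$ is harmonic and bounded by $\pi$ in the right half-plane. Its boundary value $\vartheta(\nu)$ at $\mathrm i\nu$ is odd in $\nu$, and exists except at the finitely many zeros of $U$. Let $\mathsf m$ be the probability measure on $\mathbb R$ with density $s/(\pi(s^2+\nu^2))$. Differentiating the Poisson formula and using the Cauchy–Riemann equations gives
$$\psi(s)=\int\vartheta(\nu)\frac{2s\nu}{s^2+\nu^2}\,d\mathsf m(\nu).\tag{11}$$

The harmonic functions $\operatorname{Re}U^{\pm1/4}$ are at least $|U|^{\pm1/4}/\sqrt2$. The Poisson integral of the boundary values of a positive harmonic function does not exceed the function, so
$$\int|U(\mathrm i\nu)|^{\pm1/4}\,d\mathsf m(\nu)\le\sqrt2\,U(s)^{\pm1/4}.$$

Call $\nu$ *good* if $|\nu|\le Ms$ and $M^{-4}\le|U(\mathrm i\nu)|/U(s)\le M^4$. By Markov's inequality, the remaining points have measure at most $(2/\pi+2\sqrt2)/M$. The integrand in (11) is bounded by $\pi$, so these points contribute less than $11/M<\delta$. The good points therefore contribute more than $\delta$.

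The integrand is even, and $2s\nu/(s^2+\nu^2)\in(0,1]$ for $\nu>0$. Hence some good $\nu>0$ has $\vartheta(\nu)>\delta$. This $\nu$ has all the stated properties. ∎

## REFERENCES

[1] C. Liu, Y. Shi, H. Li, and W. Du, "Accelerated dual averaging methods for decentralized constrained optimization," arXiv:2007.05141. The name FDDA and its recursion follow the early version of that paper.

[2] C. Liu, Z. Zhou, J. Pei, Y. Zhang, and Y. Shi, "Decentralized composite optimization in stochastic networks: A dual averaging approach with linear convergence," arXiv:2106.14075.

[3] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Transactions on Automatic Control*, vol. 57, no. 3, 2012.

[4] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM Journal on Optimization*, vol. 25, no. 2, 2015.

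[5] W. Shi, Q. Ling, G. Wu, and W. Yin, "A proximal gradient algorithm for decentralized composite optimization," *IEEE Transactions on Signal Processing*, vol. 63, no. 22, 2015.

[6] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Transactions on Signal Processing*, vol. 67, no. 17, 2019.

[7] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM Journal on Optimization*, vol. 27, no. 4, 2017.

[8] A. Koloskova, T. Lin, and S. U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," arXiv:2202.03836.

[9] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601.

[10] J. Qiu, Z. Zeng, L. Mei, and J. Zhang, "A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis," arXiv:2603.12838.

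[11] B. Van Scoy and L. Lessard, "A universal decomposition for distributed optimization algorithms," *IEEE Control Systems Letters*, vol. 6, 2022.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704.

[13] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," arXiv:2104.02596.

[14] J. Liu and A. S. Morse, "Accelerated linear iterations for distributed averaging," *Annual Reviews in Control*, vol. 35, no. 2, 2011.

[15] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

[16] H. Hendrikx, F. Bach, and L. Massoulié, "Accelerated decentralized optimization with local updates for smooth and strongly convex objectives," in *International Conference on Artificial Intelligence and Statistics*, 2019.

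[17] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Transactions on Automatic Control*, vol. 30, no. 10, 1985.
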